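# Optimal generalization bounds for NDCG and average precision: When does list length matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of query-level learning to rank under the measures by which rankings are actually evaluated. For every class of scoring functions, the minimax excess risk under NDCG and under average precision is of order $\sqrt{d/n}$. Here $n$ is the number of queries and $d$ is the VC dimension of the pairwise comparisons made by the class. There are no logarithmic factors and no assumptions on the distribution, so lists of unbounded length are no harder than lists of two documents. The rate is attained by bagging followed by a new rank aggregation rule. For some classes, every learner that returns a member of the class needs $\log m$ times as many queries on lists of length $m$. For ERR, reciprocal rank and NDCG@1, we show that all learners pay this factor. We also characterize the discounts for which NDCG can be learned independently of list length, and give dimension-free margin bounds and optimistic rates.

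## 1 Introduction

A learning to rank algorithm receives queries, each with a list of documents and their relevance labels, and must order the documents of a new query. The result is scored by a measure such as NDCG (Järvelin & Kekäläinen, 2002), average precision (AP) or ERR (Chapelle et al., 2009). A list can be as large as the whole corpus, so it is natural to ask whether longer lists require more training queries.

Tewari & Chaudhuri (2015) studied this question for surrogate losses and linear scoring functions. By measuring Lipschitz constants in the $\ell_\infty$ norm, they removed a factor $\sqrt m$ from the bound of Chapelle & Wu (2010). Their bounds are free of $m$ for convex surrogates and logarithmic in $m$ otherwise. Lei et al. (2019) and Foster & Rakhlin (2019) developed related bounds for other vector-valued problems.

These results do not cover the target measures, which are discontinuous in the scores. Nor does calibration bridge the gap, because the best function in a class for a surrogate need not be the best for the target. For the target measures, uniform convergence gives the rate $\sqrt{d\log m/n}$, and Raman et al. (2023) characterize learnability when the number of items is fixed. Bounds free of the number of labels are known for multiclass classification (Brukhim et al., 2022; Pabbaraju, 2026; Li et al., 2026), where there is one relevant item and only the top position counts. We are not aware of any agnostic excess risk bound for NDCG or AP that is free of $m$.

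**Table 1.** Minimax excess risk, up to constants and truncation at 1. Lists have at most $m$ documents, of which at most $m_+$ are relevant. The first row holds for every class. The others are worst cases over classes of dimension $d$.

| Measure | Learners allowed | Rate | Result |
|---|---|---|---|
| NDCG, AP | all | $\sqrt{d/n}$ | Theorem 5 |
| NDCG, AP | proper, such as ERM | $\sqrt{d\log m/n}$ | Theorem 6(a) |
| ERR, reciprocal rank, NDCG@1 | all | $\sqrt{d\log m_+/n}$ | Theorem 6(b) |

Our first contribution (Theorem 4) is a procedure that can be wrapped around any training algorithm. Its expected test loss, in the target measure, exceeds that algorithm's training loss by a term free of $m$. This yields the minimax rate for NDCG and AP (Theorem 5). Our second contribution (Theorem 6) identifies when length does matter, including an exact criterion on the NDCG discount. Finally, we give margin bounds under $\ell_2$ and $\ell_1$ regularization (Corollary 14) and optimistic rates (Theorem 15).

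The closest work in method is that of Montasser (2026) and Hanneke & Shaeiri (2026). They use bagging and a leave-one-out analysis to obtain robust classification bounds that do not depend on the size of the perturbation sets. We borrow that strategy. The new ingredients are a Lipschitz condition satisfied by the target measures, an aggregation rule for rankings that takes the place of the majority vote, and an argument that removes all logarithms. Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

An example $Z=(X,y)$ consists of a list $X=(x_1,\dots,x_m)$ of query-document feature vectors and a label $y\in\mathbb R_+^m$. Document $a$ is *relevant* if $y_a>0$. Examples are i.i.d. The length $m$ is finite but may vary between examples without bound. We assume the measurability needed for expectations to exist.

A ranking is a bijection $r:[m]\to[m]$, where $r(a)$ is the position of document $a$. A measure $M(r,y)\in[0,1]$ has loss $\ell=1-M$. We set $M=0$ when no document is relevant. A *ranker* is a possibly randomized map from lists to rankings, and its risk $L$ is its expected loss.

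A scoring function $f$ gives the score vector $f(X)=(f(x_1),\dots,f(x_m))$. A score vector $s$ gives the ranking $r_s$ by sorting in decreasing order, with ties broken by index. For $\gamma\ge0$ the margin loss is
$$\ell_\gamma(s,y)=\max\{\ell(r_{s'},y):\|s'-s\|_\infty\le\gamma\},$$
so $\ell_0$ is the target loss itself.

For a class $\mathcal F$ of scoring functions, $\mathcal E_n(\mathcal F,m)$ denotes the minimax value of $\mathbb E L(\hat\pi)-\inf_{f\in\mathcal F}L(f)$. The infimum is over learners that produce a ranker $\hat\pi$ from $n$ examples. The supremum is over distributions on lists of length at most $m$, where $m=\infty$ means no restriction. A learner is *proper* if it returns a possibly random member of $\mathcal F$.

**Complexity of the class.** The *comparison dimension* of $\mathcal F$ is the VC dimension of $\{(x,x')\mapsto\mathbf 1[f(x)\ge f(x')]:f\in\mathcal F\}$. For the class $\mathcal F_{\rm lin}$ of linear functions on $\mathbb R^d$ it is at most $d$.

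Two score vectors $s,s'$ have a *$0$-conflict* on a pair $\{a,b\}$ if $r_s$ and $r_{s'}$ order the pair differently. For $\tau>0$, they have a *$\tau$-conflict* on it if $\max(|s_a-s'_a|,|s_b-s'_b|)>\tau$.

Let $\mathcal N(\mathcal F,\tau,\eta)$ be the least $N$ with the following property. For every finitely supported distribution $Q$ on lists of two documents, there are $N$ scoring functions such that each $f\in\mathcal F$ has a $\tau$-conflict with one of them with $Q$-probability at most $\eta$. We say that $\mathcal F$ has *complexity $V\ge1$ at margin $\gamma$* if
$$\log\mathcal N(\mathcal F,\gamma/u,\eta)\le Vu^2\log(e/\eta)\qquad\text{for all }u\ge1,\ \eta\in(0,1].$$
Haussler (1995) proved that a class of VC dimension $d$ has an $\eta$-cover in $L_1(Q)$ of size at most $e(d+1)(2e/\eta)^d$. So comparison dimension $d\ge1$ implies complexity $O(d)$ at margin $0$.

**Training loss.** A *base learner* $\mathcal A$ is any possibly randomized map from finite samples to $\mathcal F$. We always present its input in random order. Draw examples $Z_1,\dots,Z_{n+1}$ and independent uniform signs $\sigma_1,\dots,\sigma_{n+1}$, and let $f=\mathcal A((Z_i)_{i:\sigma_i=1})$. Define
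$$L^{\rm tr}_\gamma=\frac2{n+1}\,\mathbb E\sum_{i:\sigma_i=1}\ell_\gamma(f(X_i),y_i).\tag{1}$$
This is the expected average training loss of $\mathcal A$ on $1+\mathrm{Bin}(n,1/2)$ examples. If $\mathcal A$ is empirical risk minimization (ERM) for $\ell_\gamma$, then $L^{\rm tr}_\gamma\le\inf_{f\in\mathcal F}\mathbb E\,\ell_\gamma(f(X),y)$.

**Lipschitz measures.** Let $\Lambda\ge1$ and $p\ge0$. We call $M$ *$(\Lambda,p)$-Lipschitz* if, for every allowed label $y$ and every $\varepsilon\in(0,1)$, there are weights $\lambda_{a,k}\ge0$ of total at most $\Lambda\varepsilon^{-p}$ such that
$$M(r,y)-M(\pi,y)\le\varepsilon+\sum_{a,k}\lambda_{a,k}\,\mathbf 1[r(a)\le k<\pi(a)]\quad\text{for all rankings }r,\pi.\tag{2}$$
The weight $\lambda_{a,k}$ is the price of dropping document $a$ from the top $k$.

Below, $c$ and $C$ are positive universal constants, and $C_p$ depends only on $p$.

## 3 Application to Specific Measures

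Our complexity term will be $C_p\sqrt{V\log(e\Lambda)/n}$. It is free of the list length whenever $\Lambda$ is, so we first compute $\Lambda$ for the standard measures.

### 3.1 Application to NDCG

Let $G\ge0$ be a gain function with $G(0)=0$. Let $D\ge0$ be a nonincreasing discount with $D(1)>0$. NDCG is $\sum_aG(y_a)D(r(a))$ divided by its maximum over $r$. Unless another discount is named, $D(k)=1/\log_2(1+k)$.

Put $I_k=D(1)+\dots+D(k)$. We call $D$ *doubling* if there is an integer $N$ such that $I_{Nk}\ge2I_k$ for all $k$.

**Proposition 1.** *NDCG with a doubling discount is $(N,\log_2N)$-Lipschitz. Standard NDCG is $(4,2)$-Lipschitz. With any discount, NDCG is $(m_+,0)$-Lipschitz on labels with at most $m_+$ relevant documents.*

The discounts $k^{-\beta}$ with $0\le\beta<1$ are doubling. The discount $1/k$ and discounts with a cutoff are not.

### 3.2 Application to average precision

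For a binary label whose relevant documents are in positions $k_1<\dots<k_{m_+}$, we have $\mathrm{AP}=\frac1{m_+}\sum_i i/k_i$.

**Proposition 2.** *AP is $(1,1)$-Lipschitz.*

Recall@$k$ is $(1,0)$-Lipschitz directly from (2). Its bound is therefore free of both $k$ and $m$.

### 3.3 Application to ERR

A user scans the ranking and stops at document $a$ with probability $\omega(y_a)$. Here $\omega(0)=0$, and $\omega\ge1/2$ at the highest grade. ERR is the expected reciprocal of the stopping position, counted as $0$ if the user never stops. Reciprocal rank is the case of binary labels with $\omega(1)=1$.

**Proposition 3.** *ERR is $(m_+,0)$-Lipschitz on labels with at most $m_+$ relevant documents.*

## 4 When Does List Length Matter?

A ranking is determined by fewer than $m^2$ comparisons, so an $\eta/m^2$-cover of the comparisons gives an $\eta$-cover of the loss class. Haussler's bound and chaining then show that ERM has excess risk $O(\sqrt{d\log m/n})$ for every measure. Our main result replaces $m$ by the Lipschitz constant of the measure.

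**Theorem 4.** *Let $M$ be $(\Lambda,p)$-Lipschitz and let $\mathcal A$ be any base learner with outputs in $\mathcal F$. Given $2n$ examples from any distribution, the algorithm of Section 5 returns a ranker $\hat\pi$ such that*
$$\mathbb E L(\hat\pi)\le L^{\rm tr}_\gamma+C_p\sqrt{\frac{V\log(e\Lambda)}n}$$
*whenever $\mathcal F$ has complexity $V$ at margin $\gamma\ge0$. The algorithm needs to know neither $V$ nor $\gamma$.*

**Theorem 5.** *Let $\mathcal F$ be any class of comparison dimension $d\in\{1,2,\dots,\infty\}$. For NDCG and for AP, for all $n\ge1$ and $2\le m\le\infty$,*
$$c\min\{1,\sqrt{d/n}\}\le\mathcal E_n(\mathcal F,m)\le C\min\{1,\sqrt{d/n}\}.$$

*Proof.* For the upper bound, apply Theorem 4 with $\gamma=0$ and ERM as the base learner, using Propositions 1 and 2.

For the lower bound, take lists of two documents with exactly one relevant. The loss is then the 0-1 loss of the comparison, multiplied by $1-1/\log_23$ for NDCG and by $1/2$ for AP. The minimax expected excess error of any binary class of VC dimension $d$ is at least $c\min\{1,\sqrt{d/n}\}$ (Devroye & Lugosi, 1995; Anthony & Bartlett, 1999, Chapter 5). ∎

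This conclusion can fail if we restrict the learner or change the measure.

**Theorem 6.** *Let $d\ge3$ and $m\ge m_+\ge257$, and put $\mathcal R(x)=\min\{1,\sqrt{d\log x/n}\}$.*

*(a) There is a subclass of $\mathcal F_{\rm lin}$ on which every proper learner has worst-case excess risk at least $c\,\mathcal R(m)$ under NDCG and AP. This holds even with one relevant document per list.*

*(b) For ERR, reciprocal rank and NDCG@1, on labels with at most $m_+$ relevant documents, $c\,\mathcal R(m_+)\le\mathcal E_n(\mathcal F_{\rm lin},m)\le C\,\mathcal R(m_+)$.*

*(c) Consider NDCG with discount $D$. If $D$ is doubling, then $\mathcal E_n(\mathcal F,\infty)=O_D(\sqrt{d/n})$ for every class of comparison dimension at most $d$. Otherwise $\mathcal E_n(\mathcal F_{\rm lin},\infty)\ge1/8$ for every $n$.*

Thus NDCG@1, which looks at one position, becomes harder as lists grow, while full NDCG does not.

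Part (a) parallels the failure of proper learning in multiclass and robust classification (Daniely & Shalev-Shwartz, 2014; Montasser et al., 2019). The logarithm in (b) resembles the dependence on bag size in multi-instance learning (Sabato & Tishby, 2012). Wang et al. (2013) found the discount $1/k$ to be critical for a different question, namely whether NDCG distinguishes two fixed scoring functions on a growing i.i.d. list.

## 5 Bagging and Rank Aggregation

On a long list, a single scoring function may place a few irrelevant documents at the top. We use an ensemble to delay documents that few of its members favor. The rule is designed so that the fate of each document can be certified by a set of comparisons of small total weight.

### 5.1 The algorithm

Let $\mathcal S$ consist of the first $n$ examples. For a level $j\ge1$, put $\varepsilon_j=2^{-j}$ and $q_j=\lceil\Lambda\varepsilon_j^{-p-1}\rceil\ge2$. For $A\subseteq[m]$, write
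$$r(a\mid A)=1+|\{b\in A:r(b)<r(a)\}|.$$
The *level-$j$ ranker* processes a list of length $m$ as follows, with $q=q_j$.

1. **Bag.** Let $B=\lceil1600q^8\log(2m)\rceil$. Independently for each $t\in[B]$, keep each example of $\mathcal S$ with probability $1/2$ and run $\mathcal A$. This gives a *member* $f_t$ and its ranking $r_t$.

2. **Shortlist.** For each $v\in\{1,2,4,\dots\}$, insert the documents one at a time into an initially empty pool $A$. Whenever $|A|=2qv+1$, remove a document $a$ that minimizes $|\{t:r_t(a\mid A)\le2v\}|$. Let $S_v$ be the final pool. For $k\ge1$, put $U_k=\bigcup_{v<2k}S_v$.

3. **Schedule.** Draw $t$ uniformly from $[B]$, and put
$$T_k=\{a\in U_k:r_t(a\mid U_{2qk})\le k\}.$$
Sort the documents by the first $k$ for which they belong to $T_k$, breaking ties by $r_t$.

4. **Thin.** Draw a uniform residue modulo $q$. Move the documents whose positions have that residue to the end, and keep the others in order. Output the resulting ranking $\pi_t$.

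The sets $U_k$ are increasing and satisfy $|U_k|\le8qk$. Step 3 is well defined because $T_m=[m]$.

The remaining $n$ examples select a level. We may assume $n\ge4$, and put $J=\lceil\log_2n\rceil$. For each of these examples and each $l\le J$, let $\tilde\ell_l$ be the average loss of $n^2$ independent runs of the level-$l$ ranker. Define
$$\varphi_j=\max_{l\le j}(\tilde\ell_l-4\varepsilon_l)_+.\tag{3}$$
The algorithm returns the level $j\le J$ that minimizes the sample mean of $\varphi_j+4\varepsilon_j$.

For fixed $p$, the number of calls to $\mathcal A$, the number of loss evaluations and all other work are polynomial in $n$, $\Lambda$ and the list lengths. Reduction to a short list of candidates is familiar from multiclass learning (Brukhim et al., 2022). The counting behind step 2 is similar to that used for stable committees (Cheng et al., 2020).

### 5.2 The aggregation guarantee

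Given nonnegative weights $w$ on pairs of documents, let $\kappa_w(r,r')$ be the total weight of the pairs that $r$ and $r'$ order differently.

**Lemma 7.** *Fix $r_1,\dots,r_B$, a document $a$ and a cutoff $k$. There are pair weights $w$ of total at most $40q^3$, and a set $E\subseteq[B]$ with $|E|\le B/q$, with the following property. For every $t$ and every ranking $r'$ with $r'(a)\le k$,*
$$\Pr[\pi_t(a)>k]\le\frac1q+\mathbf 1[t\in E]+\kappa_w(r_t,r'),$$
*where the probability is over step 4.*

*Proof.* We first show by induction that
$$|T_1\cup\dots\cup T_k|\le\frac{2q}{2q-1}\,k.\tag{4}$$
Suppose $k/(2q)\le l\le k$ and $b\in T_l$. Then $b\in U_k\subseteq U_{2ql}$, so $r_t(b\mid U_k)\le k$. At most $k$ documents of $U_k$ have this property. By induction, the sets $T_l$ with $l<k/(2q)$ contribute at most $k/(2q-1)$ further documents. This proves (4).

*Case 1: $a\notin U_k$.* Let $v$ be the power of two in $[k,2k)$. Document $a$ was removed from some pool $A$ of size $2qv+1$. Put $E=\{t:r_t(a\mid A)\le2v\}$. Each member places exactly $2v$ documents of $A$ among its top $2v$ in $A$, so the removal rule gives $|E|\le B/q$.

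Give weight $1/v$ to each pair $\{a,b\}$ with $b\in A\setminus\{a\}$. The total is $2q$. If $t\notin E$, then $r_t(a\mid A)-r'(a\mid A)>2v-k\ge v$, so $\kappa_w(r_t,r')\ge1$. The right side of the claim is therefore always at least $1$.

*Case 2: $a\in U_k$.* Put $E=\emptyset$ and $k'=\lfloor k+k/(2q)\rfloor\le5k/4$. Give weight $2q/k$ to each pair $\{a,b\}$ with $b\in U_{2qk'}\setminus\{a\}$. Since $|U_{2qk'}|\le20q^2k$, the total is at most $40q^3$.

We may assume $\kappa_w(r_t,r')<1$. Then $r_t$ and $r'$ disagree on fewer than $k/(2q)$ of these pairs. Hence $r_t(a\mid U_{2qk'})\le k'$, and $a\in T_{k'}$. By (4), the position $i$ of $a$ after step 3 is at most $k(2q+1)/(2q-1)$. This gives $i-k\le2i/(2q+1)$, and so $i-k\le\lfloor i/q\rfloor$.

With probability $1-1/q$, step 4 does not send $a$ to the end. In that event it removes at least $\lfloor i/q\rfloor$ documents from in front of $a$, and $\pi_t(a)\le k$. ∎

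**Corollary 8.** *At level $j$, for any $r_1,\dots,r_B$ and any label $y$, there are pair weights $w_j$ of total at most $40q_j^4\varepsilon_j$ such that, for all rankings $r'_1,\dots,r'_B$,*
$$\frac1B\sum_t\mathbb E\,\ell(\pi_t,y)\le\frac1B\sum_t\big[\ell(r'_t,y)+\kappa_{w_j}(r_t,r'_t)\big]+3\varepsilon_j.$$

*Proof.* Apply (2) with $\varepsilon=\varepsilon_j$, $r=r'_t$ and $\pi=\pi_t$. The weights $\lambda_{a,k}$ have total at most $\varepsilon_jq_j$. Bound the expectation of each indicator by Lemma 7, and let $w_j$ be the $\lambda$-weighted sum of the pair weights it provides. After averaging over $t$, the first two terms in Lemma 7 contribute at most $\varepsilon_jq_j\cdot2/q_j=2\varepsilon_j$. ∎

## 6 Bounds for Lipschitz Measures

We now prove Theorem 4. We bound the loss at each level by a regularized loss, compare the regularized loss on and off the training sample, and show that some level avoids all logarithmic factors.

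### 6.1 Lipschitz envelopes

Fix $\mathcal S$ and a test example $Z=(X,y)$. Put $\bar w_j=\sum_{l\le j}\mathbb E w_l$, where the expectation is over the members. These weights increase with $j$ and have total at most $40q_j^4$.

Let $\rho_j^\tau(s,s')$ be the $\bar w_j$-weight of the pairs on which $s$ and $s'$ have a $\tau$-conflict. Define
$$\Phi_j^\tau(s)=\min_{s'\in\mathbb R^m}\big[\ell_\gamma(s',y)+\rho_j^\tau(s,s')\big],\qquad h_j=\Phi_j^{\gamma/j}.$$
The minimum exists because the bracket takes finitely many values. Larger weights and smaller positive tolerances can only increase $\rho$, so
$$0\le h_1\le h_2\le\dots\le\ell_\gamma(\cdot,y)\le1.\tag{5}$$
If $\tau$ and $\tau'$ are both zero or both positive, then $\rho_j^{\tau+\tau'}(s,s'')\le\rho_j^\tau(s,s')+\rho_j^{\tau'}(s',s'')$. Consequently
$$\Phi_j^{\tau+\tau'}(s)\le\Phi_j^{\tau'}(s')+\rho_j^\tau(s,s').\tag{6}$$

Let $\bar\ell_j(\mathcal S,Z)$ be the expected loss of the level-$j$ ranker on $Z$. Let $\bar h_j(\mathcal S,Z)=\mathbb E\,h_j(f_1(X))$, where the expectation is over one member.

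**Lemma 9.** $\bar\ell_j(\mathcal S,Z)\le\bar h_j(\mathcal S,Z)+4\varepsilon_j$.

*Proof.* For $s=f_t(X)$, choose a minimizer $s'$ in the definition of $h_j(s)$ by a fixed rule. If $\gamma=0$, put $r'_t=r_{s'}$. If $\gamma>0$, let $s''_a=s_a$ when $|s_a-s'_a|\le\gamma/j$ and $s''_a=s'_a$ otherwise, and put $r'_t=r_{s''}$. In both cases $\ell(r'_t,y)\le\ell_\gamma(s',y)$. Also, $r'_t$ agrees with $r_t$ on every pair where $s$ and $s'$ have no $(\gamma/j)$-conflict.

Let $P_{ab}$ be the probability that a member has such a conflict on $\{a,b\}$. Let $\hat P_{ab}$ be the fraction of the $B$ members that do. The members are i.i.d., so Hoeffding's maximal inequality gives $\mathbb E\max_{a,b}(\hat P_{ab}-P_{ab})_+\le\sqrt{\log m/B}$. Therefore
$$\mathbb E\sum_{a<b}w_j(a,b)\hat P_{ab}\le\sum_{a<b}\bar w_j(a,b)P_{ab}+40q_j^4\varepsilon_j\sqrt{\frac{\log m}B}\le\mathbb E\rho_j^{\gamma/j}(s,s')+\varepsilon_j.$$
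Now take expectations in Corollary 8. ∎

### 6.2 Comparing training and test losses

Consider the experiment in (1), with data $Z_1,\dots,Z_{n+1}$, signs $\sigma$ and output $f$. For a random vector $u\in\mathbb R^{n+1}$, define
$$\mathrm{In}(u)=\frac2{n+1}\mathbb E\sum_{i:\sigma_i=1}u_i,\qquad\mathrm{Out}(u)=\frac2{n+1}\mathbb E\sum_{i:\sigma_i=-1}u_i.$$
The next lemma is a standard conditional mutual information estimate, following Steinke & Zakynthinou (2020).

**Lemma 10.** *Suppose that $u\in[0,1]^{n+1}$ takes at most $e^H$ values conditionally on the data. Then*
$$|\mathrm{Out}(u)-\mathrm{In}(u)|\le\sqrt{8H\max\{\mathrm{In}(u),\mathrm{Out}(u)\}/n}.$$
*In particular, $\mathrm{In}(u)\ge\frac12\mathrm{Out}(u)-4H/n$.*

*Proof.* Condition on the data and put $\beta_i=\mathbb E[\sigma_i\mid u]$. Pinsker's inequality and the independence of the signs give
$$\tfrac12\sum_i\mathbb E\beta_i^2\le\sum_iI(\sigma_i;u)\le I(\sigma;u)\le H.$$
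Remove the conditioning. By Cauchy–Schwarz and $u_i^2\le u_i$,
$$\Big|\mathbb E\sum_i\sigma_iu_i\Big|=\Big|\mathbb E\sum_i\beta_iu_i\Big|\le\sqrt{H(n+1)(\mathrm{In}(u)+\mathrm{Out}(u))}.$$
Multiplying by $2/(n+1)$ proves the first claim. The second is trivial if $\mathrm{In}(u)\ge\mathrm{Out}(u)$, and otherwise follows from $\sqrt{xy}\le(x+y)/2$. ∎

For each $i$, construct $\bar w_{j,i}$, $\rho_{j,i}$ and $\Phi_{j,i}$ as in Section 6.1, with $Z_i$ as the test example and the other $n$ examples as $\mathcal S$. These objects depend on the data but not on $\sigma$ or $f$.

From now on, $h_j$ denotes the random vector with coordinates $\Phi_{j,i}^{\gamma/j}(f(X_i))$. Given $\sigma_i=-1$, the function $f$ is distributed as a member trained on the other $n$ examples. Together with (5), this gives
$$o_j:=\mathrm{Out}(h_j)=\mathbb E\,\bar h_j(\mathcal S,Z),\qquad\mathrm{In}(h_j)\le L_\gamma^{\rm tr}.\tag{7}$$

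We next place a vector with few possible values between $h_j$ and $h_{j+1}$, up to a small error. Put $\Delta=V\log(e\Lambda)/n$.

**Lemma 11.** *For each $j\ge1$ there are random vectors $g_j\in[0,1]^{n+1}$ and $e_j\ge0$ such that*
$$h_j-e_j\le g_j\le h_{j+1}+e_j,\qquad\mathrm{In}(e_j)\le\varepsilon_j,\qquad\mathrm{Out}(e_j)\le\varepsilon_j.$$
*Given the data, $g_j$ takes at most $e^{H_j}$ values, where $H_j$ is increasing and $H_j/n\le C_p\,j^5\Delta$.*

*Proof.* Fix the data. Put $\tau_j=\gamma/(2j(j+1))$ and $\eta_j=\varepsilon_j/(80q_j^4)$. For each $i$ and each $a<b$, give mass $\bar w_{j,i}(a,b)$ to the list formed by documents $a$ and $b$ of $X_i$. Normalize these masses to a distribution $Q$, chosen arbitrarily if they all vanish.

Take a cover of $\mathcal F$ for $(Q,\tau_j,\eta_j)$. The logarithm of its size is at most
$$H_j:=4Vj^2(j+1)^2\log(e/\eta_j)\le C_p\,j^5V\log(e\Lambda).$$
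Let $\tilde f$ be an element of the cover that approximates $f$, and define
$$g_{j,i}=\Phi_{j,i}^{\gamma/j-\tau_j}(\tilde f(X_i)),\qquad e_{j,i}=\rho_{j,i}^{\tau_j}(f(X_i),\tilde f(X_i)).$$
Then $\sum_ie_{j,i}\le(n+1)\,40q_j^4\,\eta_j=(n+1)\varepsilon_j/2$, which bounds $\mathrm{In}(e_j)$ and $\mathrm{Out}(e_j)$. The two bounds on $g_j$ follow from (6), using $\gamma/j-2\tau_j=\gamma/(j+1)$ and $\bar w_{j,i}\le\bar w_{j+1,i}$. ∎

### 6.3 Removing the logarithm

Applying Lemma 10 at one fine level would leave logarithmic factors in $n$. To avoid them, we use the monotonicity in (5). As long as $o_j$ grows slowly, the increments of $g_j$ are small and can be chained. Once $o_j$ grows quickly, the training loss must contain a comparable increase, which pays for stopping at a coarse level.

**Proposition 12.** $\min_{j\le J}(o_j+4\varepsilon_j)\le L^{\rm tr}_\gamma+C_p\sqrt\Delta$.

*Proof.* We may assume $\Delta\le1/4$. Put $K=\lceil\log_2(1/\Delta)\rceil$, so that $K\le J$ and $\varepsilon_K\le\Delta$. Let $k\in[K]$ minimize $o_{k+1}+16\varepsilon_k$.

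*Levels up to $k$.* Put $g_0=0$ and $u_j=g_j-g_{j-1}$. For $3\le j\le k$, Lemma 11, (5) and the choice of $k$ give
$$\mathrm{Out}((u_j)_+)\le o_{k+1}-o_{j-1}+3\varepsilon_j\le16\varepsilon_{j-2}+3\varepsilon_j=67\varepsilon_j.$$
The bound $67\varepsilon_j$ is trivial for $j\le2$. For $j\ge2$ we have $g_{j-1}-e_{j-1}\le h_j\le g_j+e_j$, so $\mathrm{In}((u_j)_-)\le3\varepsilon_j$. For $j=1$ the negative part vanishes.

Both parts of $u_j$ take at most $e^{2H_j}$ values given the data. Lemma 10 therefore bounds $\mathrm{Out}((u_j)_+)-\mathrm{In}((u_j)_+)$ and $\mathrm{In}((u_j)_-)-\mathrm{Out}((u_j)_-)$ from above by $C\sqrt{\varepsilon_jH_j/n}$. Summing over $j\le k$,
$$\mathrm{Out}(g_k)-\mathrm{In}(g_k)\le C_p\sqrt\Delta\sum_{j\ge1}2^{-j/2}j^{5/2}\le C_p\sqrt\Delta.\tag{8}$$

*Levels beyond $k$.* Put $u=g_{K+1}-g_k$. By Lemma 11,
$$u\ge h_{K+1}-h_{k+1}-e_{K+1}-e_k.$$
Since $h_{K+1}\ge h_{k+1}$, this gives $\mathrm{In}(u_-)\le2\varepsilon_k$. By the choice of $k$, it also gives
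$$\mathrm{Out}(u_+)\ge o_{K+1}-o_{k+1}-2\varepsilon_k\ge14\varepsilon_k-16\varepsilon_K.$$
Apply the second claim of Lemma 10 to $u_+$ and subtract $\mathrm{In}(u_-)$. We obtain
$$\mathrm{In}(g_{K+1})-\mathrm{In}(g_k)\ge5\varepsilon_k-8\varepsilon_K-8H_{K+1}/n.\tag{9}$$

Lemma 11, (8) and (9) now yield
$$o_k+4\varepsilon_k\le\mathrm{Out}(g_k)+5\varepsilon_k\le\mathrm{In}(g_{K+1})+8\varepsilon_K+8H_{K+1}/n+C_p\sqrt\Delta.$$
By Lemma 11 and (7), $\mathrm{In}(g_{K+1})\le L_\gamma^{\rm tr}+\varepsilon_K$. Finally, $H_{K+1}/n\le C_p\Delta\log^5(1/\Delta)\le C_p\sqrt\Delta$. ∎

### 6.4 Proof of Theorem 4

It remains to show that validation finds a good level. Condition on $\mathcal S$ and write $\mu_j=\mathbb E[\varphi_j\mid\mathcal S]$. By (3), the level-$j$ ranker has risk at most $\mu_j+4\varepsilon_j$.

For each $x\in[0,1]$, the events $\{\varphi_j>x\}$ increase with $j$, so their empirical frequencies form an empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that its maximal error exceeds $z$ with probability at most $2e^{-2nz^2}$. Integrating over $z$ and $x$ shows that the sample means $\hat\mu_j$ satisfy $\mathbb E\max_j|\hat\mu_j-\mu_j|\le\sqrt{\pi/(2n)}$. Hence
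$$\mathbb E L(\hat\pi)\le\min_{j\le J}(\mathbb E\varphi_j+4\varepsilon_j)+\sqrt{2\pi/n}.$$

Lemma 9 and (5) give $\varphi_j\le\bar h_j+\max_{l\le J}|\tilde\ell_l-\bar\ell_l|$. Each $\tilde\ell_l$ has conditional mean $\bar\ell_l$ and conditional variance at most $1/(4n^2)$. The maximum therefore has expectation at most $\sqrt J/(2n)\le1/\sqrt n$. By (7), $\mathbb E\varphi_j\le o_j+1/\sqrt n$, and Proposition 12 completes the proof. ∎

## 7 Extensions

### 7.1 High-dimensional features

Consider the two regularized classes studied by Tewari & Chaudhuri (2015), with features in $\mathbb R^d$. The class $\mathcal F_2$ consists of the functions $\langle w,\cdot\rangle$ with $\|w\|_2\le W$, on features with $\|x\|_2\le R$. The class $\mathcal F_1$ has $\|w\|_1\le W$ and $\|x\|_\infty\le R$.

**Proposition 13.** *For $0<\gamma\le WR$, the complexity at margin $\gamma$ is $O(W^2R^2/\gamma^2)$ for $\mathcal F_2$ and $O(W^2R^2\log(2d+1)/\gamma^2)$ for $\mathcal F_1$.*

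Substituting into Theorem 4 gives the following bounds.

**Corollary 14.** *For NDCG and AP, and all $0<\gamma\le WR$,*
$$\mathbb E L(\hat\pi)\le L^{\rm tr}_\gamma+\frac{CWR}{\gamma\sqrt n}\ \text{ for }\mathcal F_2,\qquad\mathbb E L(\hat\pi)\le L^{\rm tr}_\gamma+\frac{CWR}\gamma\sqrt{\frac{\log(2d+1)}n}\ \text{ for }\mathcal F_1.$$

The base learner is arbitrary. For example, it may minimize a convex surrogate that upper bounds $\ell_\gamma$, in which case $L_\gamma^{\rm tr}$ is at most the best surrogate risk in the class.

### 7.2 Optimistic rates

When the training loss is small, a fixed level gives a faster rate at the cost of a logarithm of $n$.

**Theorem 15.** *Let $M$ be $(\Lambda,p)$-Lipschitz, let $\mathcal F$ have comparison dimension $d\ge1$, and put $\Gamma=d\log(e\Lambda n)/n$. The level-$J$ ranker has expected risk at most*
$$L_0^{\rm tr}+C_p\Big(\sqrt{L_0^{\rm tr}\,\Gamma}+\Gamma\Big).$$

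*Proof.* When $\gamma=0$, we may take $H_J=V\log(e/\eta_J)\le C_pn\Gamma$ in Lemma 11. By Lemmas 9 and 11, the expected risk is at most $\mathrm{Out}(g_J)+5\varepsilon_J$, and $\mathrm{In}(g_J)\le L_0^{\rm tr}+\varepsilon_J$. Solving the quadratic inequality in Lemma 10 gives
$$\mathrm{Out}(g_J)\le\mathrm{In}(g_J)+\sqrt{8H_J\,\mathrm{In}(g_J)/n}+8H_J/n.$$
The claim follows because $\varepsilon_J\le1/n$. ∎

## 8 Conclusion

Whether list length matters depends on the measure and on the learner. Under NDCG and AP, every scoring class can be learned on lists of any length with the same number of queries as on pairs, up to a constant. Proper learners, and measures concentrated on the first few positions, incur an unavoidable logarithmic cost.

Our guarantees hold in expectation and our ranker is randomized. The ensemble has polynomial size but is far too large for practical use. It remains open whether a small ensemble with a deterministic aggregation rule attains the same rate, and whether the logarithm in Theorem 15 can be removed.

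## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.
- Chapelle, O., Metzler, D., Zhang, Y., and Grinspan, P. Expected reciprocal rank for graded relevance. *CIKM*, 2009.
- Chapelle, O. and Wu, M. Gradient descent optimization of smoothed information retrieval metrics. *Information Retrieval*, 2010.
- Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. Group fairness in committee selection. *ACM Trans. Economics and Computation*, 2020.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- Devroye, L. and Lugosi, G. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.
- Foster, D. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
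- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Järvelin, K. and Kekäläinen, J. Cumulated gain-based evaluation of IR techniques. *ACM Trans. Information Systems*, 2002.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces.* Springer, 1991.
- Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Information Theory*, 2019.
- Li, X., Han, A., Jiang, J., and Gao, J. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
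- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- Raman, V., Subedi, U., and Tewari, A. On the learnability of multilabel ranking. arXiv:2304.03337, 2023.
- Sabato, S. and Tishby, N. Multi-instance learning with any hypothesis class. *JMLR*, 2012.
- Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Tewari, A. and Chaudhuri, S. Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*, 2015. arXiv:1603.01860.
- Wang, Y., Wang, L., Li, Y., He, D., Liu, T.-Y., and Chen, W. A theoretical analysis of NDCG type ranking measures. arXiv:1304.6480, 2013.

## A Proof of Proposition 1

Write $G(y_a)=\int_0^\infty\mathbf 1[G(y_a)>x]\,dx$. Sorting by gain is optimal for all these level sets at once. So NDCG is a convex combination of the binary NDCGs of the nonempty level sets, with coefficients that depend only on $y$. Condition (2) is preserved by convex combinations. It therefore suffices to treat a binary label with $m_+\ge1$ relevant documents.

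Let $h$ be the largest integer in $\{0,\dots,m_+-1\}$ with $I_h\le\varepsilon I_{m_+}$, where $I_0=0$. Then $I_{h+1}>\varepsilon I_{m_+}$. Put $D'=\min\{D,D(h+1)\}$. Replacing $D$ by $D'$ lowers the numerator of NDCG by an amount in $[0,I_h]$. Thus (2) holds with
$$\lambda_{a,k}=\frac{D'(k)-D'(k+1)}{I_{m_+}}\quad\text{for relevant }a.$$
Since $I_{m_+}\ge(h+1)D(h+1)$, the total weight is at most $m_+/(h+1)\le m_+$.

Suppose $D$ is doubling, and let $i=\lfloor\log_N(m_+/(h+1))\rfloor$. Then $I_{m_+}\ge2^iI_{h+1}>2^i\varepsilon I_{m_+}$. Hence $m_+/(h+1)<N^{i+1}\le N\varepsilon^{-\log_2N}$.

For the standard discount we have $\sum_{k=4i-3}^{4i}D(k)\ge2D(i)$ for every $i$. For $i=1$ this holds because $D(2)+D(3)>1$. For $i\ge2$ it holds because $1+4i\le(1+i)^2$, which gives $D(4i)\ge D(i)/2$. So $N=4$ works. ∎

## B Proof of Proposition 2

Let $n_r(k)$ be the number of relevant documents in the top $k$ of $r$. The identity $1/x=\sum_{k\ge x}1/(k(k+1))$ for positive integers $x$ gives
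$$\mathrm{AP}(r,y)=\sum_{k\ge1}\frac{n_r(k)(n_r(k)+1)}{2m_+\,k(k+1)}.$$
Since $n_r(k)\le k$, the terms with $k\le h:=\lfloor2\varepsilon m_+\rfloor$ sum to at most $\varepsilon$.

On $\{0,\dots,m_+\}$, the function $x(x+1)/(2m_+)$ is increasing with increments at most $1$. Also, $n_r(k)-n_\pi(k)$ is at most the number of relevant $a$ with $r(a)\le k<\pi(a)$. So (2) holds with $\lambda_{a,k}=1/(k(k+1))$ for relevant $a$ and $k>h$. The total weight is at most $m_+/(h+1)\le1/(2\varepsilon)$. ∎

## C Proof of Proposition 3

The same identity gives
$$\mathrm{ERR}(r,y)=\sum_{k\ge1}\frac1{k(k+1)}\Big(1-\prod_{a:r(a)\le k}(1-\omega(y_a))\Big).$$
By the union bound, (2) holds with $\lambda_{a,k}=\omega(y_a)/(k(k+1))$. The total weight is at most $m_+$. ∎

## D Proof of Theorem 6

The upper bounds in (b) and (c) follow from Theorem 4 with ERM, together with Propositions 1 and 3. The lower bounds share one construction.

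Let $b=\lfloor(d-1)/2\rfloor$, let $N\ge256$ be even, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $i\in[b]$, $a\in[N]$ and $\theta\in[N]^b$, put
$$x_{i,a}=\cos(2\pi a/N)\,\mathbf e_{2i-1}+\sin(2\pi a/N)\,\mathbf e_{2i},\qquad w_\theta=\mathbf e_d+\sum_ix_{i,\theta_i}.$$
Then $\langle w_\theta,x_{i,a}\rangle$ equals $1$ if $a=\theta_i$, and is at most $\cos(2\pi/N)$ otherwise.

Let $P_0$ be a distribution on $\{\pm1\}^N$ with mean zero. Under parameter $\theta$, draw a uniform block $i\in[b]$, and then draw $\xi$ with density $1+\alpha\xi_{\theta_i}$ relative to $P_0$, where
$$\alpha^2=\min\{1,\,b\log N/(8n)\}.$$
Each example will be a function of $(i,\xi)$.

Draw $\theta$ uniformly. The KL divergence of the tilted law from $P_0$ is at most its $\chi^2$ divergence, which is $\alpha^2$. Hence
$$I(\theta_i;\text{sample})\le I(\theta_i;\text{sample}\mid\theta_{-i})\le n\alpha^2/b.$$
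By Fano's inequality, every possibly randomized estimator satisfies
$$\Pr[\hat\theta_i=\theta_i]\le\frac{n\alpha^2/b+\log2}{\log N}\le\frac14.\tag{10}$$
In each case below we bound the excess risk over $w_\theta$, averaged over $\theta$.

**Proper learners.** Let $N$ be the largest even integer below $m$, let $P_0$ be uniform, and take the class $\{w_\theta\}$. The list contains one relevant document, $\cos(\pi/N)\mathbf e_d$, and the irrelevant documents $x_{i,a}$ with $\xi_a=-1$.

The function $w_{\hat\theta}$ ranks the relevant document second if $\xi_{\hat\theta_i}=-1$, and first otherwise. Second place has probability $(1-\alpha)/2$ if $\hat\theta_i=\theta_i$, and $1/2$ otherwise. It costs more than $1/3$ in both NDCG and AP. By (10), the excess risk is at least $\frac13\cdot\frac\alpha2\cdot\frac34=\alpha/8$. This proves (a).

**ERR and reciprocal rank.** Let $N$ be the largest even integer below $m_+$, and let $P_0$ be uniform. The list is $x_{i,1},\dots,x_{i,N}$. Document $a$ has the highest grade if $\xi_a=1$ and is irrelevant otherwise. Write $\omega\ge1/2$ for the stopping probability at the highest grade.

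Under $P_0$, all rankings have the same expected ERR. Under $\theta$, a ranking that puts document $\theta_i$ in position $k$ gains an additional $\alpha c_k$, where
$$c_k=\mathbb E_{P_0}[\xi_{\theta_i}\mathrm{ERR}]=\frac\omega2\Big(1-\frac\omega2\Big)^{k-1}\Big(\frac1k-v_k\Big).$$
Here $v_k\in[0,1/(k+1)]$ is the expected reward of a user who passes position $k$. Thus $c_1\ge\omega/4$, while $c_k\le(\omega/4)(1-\omega/2)$ for $k\ge2$. The gap is at least $1/32$.

Apply (10) to the document that the learner ranks first in block $i$. The excess risk is at least $3\alpha/128$.

**Discounts.** Suppose $I_{Nk}<2I_k$ for some $k$. Let $P_0$ be uniform on sign vectors with sum zero. The list contains $k$ copies of each $x_{i,a}$, with binary labels, and these copies are relevant exactly when $\xi_a=1$. The normalizing factor is always $I_{Nk/2}<2I_k$.

For a ranking, let $z_a$ be the total discount given to the copies of $x_{i,a}$, so that $\sum_az_a=I_{Nk}$. We have $\mathbb E\xi_{\theta_i}=\alpha$, and $\mathbb E\xi_a=-\alpha/(N-1)$ for $a\ne\theta_i$. The expected NDCG is therefore a constant plus
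$$\frac{\alpha N}{2(N-1)}\cdot\frac{z_{\theta_i}}{I_{Nk/2}}.$$
The function $w_\theta$ has $z_{\theta_i}=I_k$.

Apply (10) to the estimator that runs the learned ranker on block $i$ and returns $a$ with probability $z_a/I_{Nk}$. This gives $\mathbb Ez_{\theta_i}\le I_{Nk}/4<I_k/2$ for the learner. Its excess risk is at least $\alpha/8$.

For NDCG@1, take $k=1$ and let $N$ be the largest even integer below $m_+$. This completes (b). If $D$ is not doubling, a suitable $k$ exists for every $N$. Taking $N$ large enough that $\alpha=1$ proves (c). ∎

## E Proof of Proposition 13

Fix a distribution $Q$ on pairs $(x,x')$, a tolerance $\tau>0$ and $\eta\in(0,1]$.

For $\mathcal F_2$ we use the Gaussian shift argument behind the dual Sudakov inequality (Ledoux & Talagrand, 1991). Define the symmetric set
$$K=\{v:Q(\max(|\langle v,x\rangle|,|\langle v,x'\rangle|)>\tau/2)\le\eta/2\}.$$
Let $g\sim N(0,\beta^2I)$ with $\beta^2=\tau^2/(8R^2\log(16/\eta))$. For each $x$ we have $\Pr[|\langle g,x\rangle|>\tau/2]\le\eta/8$, so Markov's inequality gives $\Pr[g\in K]\ge1/2$. By the symmetry of $K$,
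$$\Pr[g\in w+K]\ge\tfrac12e^{-W^2/(2\beta^2)}\qquad\text{whenever }\|w\|_2\le W.$$
A maximal disjoint family of such translates therefore has at most $2\exp(4W^2R^2\log(16/\eta)/\tau^2)$ members. Every $w$ in the ball differs from one of their centers by an element of $K-K$. It has a $\tau$-conflict with that center with $Q$-probability at most $\eta$.

For $\mathcal F_1$ we use Maurey's sampling argument. Each $w$ is the mean of a random vector in $\{0,\pm W\mathbf e_1,\dots,\pm W\mathbf e_d\}$. Average $T=\lceil2W^2R^2\log(4/\eta)/\tau^2\rceil$ independent copies. By Hoeffding's inequality, the average has a $\tau$-conflict with $w$ on any given pair with probability at most $\eta$. So some realization has conflict probability at most $\eta$ under $Q$. There are at most $(2d+1)^T$ possible averages.

Setting $\tau=\gamma/u$ gives both claims. ∎
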